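\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Linear Stability of Standing Pulses in Neural Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Guo--Chow criterion for the spectral
stability of standing pulses in a neural field with ``wizard hat''
connections and a piecewise linear gain function of slope
$\alpha\ge0$. As in their work, the pulses cross threshold
transversally. The proof writes the linearization as integration
against one positive measure. The same device gives proofs of
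conclusions that they reached numerically. For $\alpha$ below an
explicit bound, which includes all of their examples, and whenever the
existence condition for the width has at least two roots, a pulse at
the first root (the small pulse) is unstable and a pulse at the second
(the large or dimple pulse) is stable. Double pulses are unstable for
every $\alpha\ge0$.
\end{abstract}

\section{Introduction}

Guo and Chow \cite{GC1,GC2} studied localized persistent activity, a
model of working memory, in the neural field equation
\begin{equation}\label{eq:field}
u_t(x,t)+u(x,t)=\int_{-\infty}^{\infty}w(x-y)f[u(y,t)]\,dy .
\end{equation}
Their gain and connection functions are
\begin{equation}\label{eq:fw}
f[u]=[\alpha(u-u_T)+1]\,\Theta(u-u_T),\qquad w(x)=Ae^{-a|x|}-e^{-|x|},
\end{equation}
where $\Theta$ is the Heaviside function. Throughout this paper $a>1$,
$A>1$, $\alpha\ge0$ and $u_T>0$. In \cite{GC1} the half-widths of the
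pulses are found as roots of an equation $\Phi(\ell)=u_T$. Successive
roots give a small pulse, a large or dimple pulse, and sometimes a
third pulse. Double pulses also occur.

For $\alpha=0$, Amari \cite{Amari} showed that the small pulse is
unstable and the large one stable, and Pinto and Ermentrout \cite{PE}
recovered this from an eigenvalue problem. The main theorem of
\cite{GC2} is a stability criterion for general $\alpha$. The
eigenvalues are real, discrete away from $-1$, and bounded by an
explicit number $\lambda_b$. They are found by matching the solutions
of three ODEs, and the pulse is unstable exactly when a matching
determinant vanishes in $(0,\lambda_b)$. The stability of individual
pulses is then read from numerical plots. Later rigorous work, such as
\cite{KO,KKO}, treats smooth saturating or Heaviside gain functions.
We know of no other proof of the criterion for \eqref{eq:fw}.

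Here we prove the whole criterion, stated as
Theorems~\ref{thm:spec}, \ref{thm:ode} and \ref{thm:crit}, from two
observations. The linearized operator has the form $Lv=w*(v\mu)$ for a
positive measure $\mu$, so it is self-adjoint on $L^2(\mu)$. Also, a
single differential operator turns the eigenvalue equation into an
equivalent identity of distributions, whose regular part is the three
ODEs and whose singular part is the matching conditions. These replace
the auxiliary functions, decay estimates, repeated differentiations
and tables of characteristic values in \cite{GC2}. The proofs of these
three theorems use nothing else in the paper.

The remaining results replace the numerical plots by proofs. We extend
Amari's test by the sign of $\Phi'$ to $\alpha>0$
(Theorem~\ref{thm:slope}). For
\begin{equation}\label{eq:alphastar}
\alpha<\alpha_*:=\frac{a^2-1}{2(\sqrt{aA}-1)^2}
\end{equation}
we deduce that pulses at successive roots are alternately unstable and
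stable, except possibly at a degenerate last root
(Corollary~\ref{cor:alt}). For all $\alpha\ge0$, we show that double
pulses with transversal threshold crossings are unstable
(Theorem~\ref{thm:double}). Stability always means spectral stability,
as defined next.

\section{The eigenvalue equation}\label{sec:eig}

A \emph{single pulse} of half-width $\ell$ is an even stationary
solution $u_0$ that exceeds $u_T$ exactly on $(-\ell,\ell)$ and has
$c:=u_0'(-\ell)>0$. Dimple pulses are included, and $\ell$ is called
$x_T$ in \cite{GC2}. With $J=[-\ell,\ell]$,
\begin{equation}\label{eq:pulse}
u_0(x)=\int_J w(x-y)[\alpha(u_0(y)-u_T)+1]\,dy,\qquad u_0(\pm\ell)=u_T .
\end{equation}
Since $w'\in L^1(\R)$, the function $u_0$ is $C^1$. Linearizing
\eqref{eq:field} with a perturbation $v(x)e^{\lambda t}$ gives the
eigenvalue equation of \cite{GC2},
\begin{equation}\label{eq:eig}
(1+\lambda)v(x)=Lv(x):=w(x-\ell)\frac{v(\ell)}{c}
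+w(x+\ell)\frac{v(-\ell)}{c}+\alpha\int_J w(x-y)v(y)\,dy .
\end{equation}
We call $\lambda$ an \emph{eigenvalue} if \eqref{eq:eig} has a nonzero
bounded continuous solution on $\R$. The pulse is \emph{unstable} if
some eigenvalue has positive real part, and \emph{stable} otherwise.

The three terms of $L$ combine into one:
\begin{equation}\label{eq:mu}
Lv(x)=\int_J w(x-y)v(y)\,d\mu(y),\qquad
\mu=\alpha\,\mathbf 1_J\,dy+\frac{\delta_\ell+\delta_{-\ell}}{c}.
\end{equation}
Let $H=L^2(\mu)$, and put
\[
k=\max_{[0,2\ell]}|w|,\qquad
\lambda_b=k\,\mu(J)-1=\frac{2k}{c}+2\alpha k\ell-1 .
\]
The following properties are proved in the Appendix.

\begin{theorem}\label{thm:spec}
For every single pulse:
\begin{enumerate}
\item $L$ is compact on $C(J)$, and compact and self-adjoint on $H$.
In either space, the spectrum of $L-I$ away from $-1$ consists exactly
of the eigenvalues $\lambda\neq-1$. These have finite multiplicity and
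can accumulate only at $-1$.
\item All eigenvalues are real.
\item Zero is an eigenvalue, with eigenfunction $u_0'$.
\item Every eigenvalue satisfies $\lambda\le\lambda_b$, with strict
inequality if $\lambda\ne0$.
\end{enumerate}
\end{theorem}

Formally $d\mu=f'[u_0]\,dy$. Symmetrizing with the derivative of the
gain is a familiar device for networks with symmetric connections, and
reflects their gradient structure \cite{Hopfield}. Here the jump of
$f$ contributes the two atoms of $\mu$.

\section{The Amari case ($\alpha=0$)}\label{sec:amari}

When $\alpha=0$, the space $H$ is two-dimensional and
\[
L=\frac1c\begin{pmatrix}w(0)&w(2\ell)\\ w(2\ell)&w(0)\end{pmatrix}.
\]
The odd mode is $u_0'$, so $c=w(0)-w(2\ell)$. The even mode then has
$\lambda=2w(2\ell)/c$. The existence function is
$\Phi(\ell)=\int_0^{2\ell}w$, and hence $\lambda=\Phi'(\ell)/c$. This
is the result of \cite{Amari,PE}.

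\section{ODE form and matching conditions}

Write
\[
\gamma=1+\lambda,\quad \beta=2(1-aA),\quad \beta_0=2a(A-a),\quad
B=\gamma(a^2+1)+\alpha\beta,\quad C=\gamma a^2-\alpha\beta_0 ,
\]
and let $[h]=h(s^+)-h(s^-)$ denote the jump of a function $h$ at $s$.
We apply to the eigenvalue equation the reduction to a differential
equation that is used for stationary solutions in \cite{GC1,LTGE}.

\begin{theorem}\label{thm:ode}
Let $\lambda\ne-1$. A bounded continuous function $v$ solves
\eqref{eq:eig} if and only if it satisfies
\begin{align*}
&\text{\rm(ODE I)}   & v''-(a+1)v'+av&=0, && x<-\ell,\\
&\text{\rm(ODE II)}  & \gamma v''''-Bv''+Cv&=0, && |x|<\ell,\\
&\text{\rm(ODE III)} & v''+(a+1)v'+av&=0, && x>\ell,
\end{align*}
and, at $s=\pm\ell$, the matching conditions
\begin{equation}\label{eq:jump}
\gamma[v']=\frac{\beta}{c}\,v(s),\qquad
\gamma[v'']=\mp\alpha\beta\,v(s),\qquad
\gamma[v''']=\frac{2(1-a^3A)}{c}\,v(s)\mp\alpha\beta\,v'(s^\mp).
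\end{equation}
\end{theorem}

\begin{proof}
Let $P=(\partial^2-a^2)(\partial^2-1)$. From
$(\partial^2-\nu^2)e^{-\nu|x|}=-2\nu\delta$ we get
$Pw=\beta\delta''+\beta_0\delta$. The function $\gamma v-Lv$ is
bounded, and $P$ annihilates no nonzero bounded function on $\R$. So
\eqref{eq:eig} is equivalent to the identity of distributions
\begin{equation}\label{eq:dist}
\gamma Pv=\beta\,(v\mu)''+\beta_0\,v\mu .
\end{equation}
On $|x|<\ell$ this is ODE II. On each outer half-line it is $Pv=0$,
whose bounded solutions there are the solutions of ODE I or ODE III.
When these equations hold, $v$ is smooth up to the ends of each piece.
The parts of the left and right sides of \eqref{eq:dist} supported at
$s=\pm\ell$ are then
\[
\gamma[v']\,\delta_s''+\gamma[v'']\,\delta_s'
+\gamma\big([v''']-(a^2+1)[v']\big)\delta_s
\]
and
\[
\frac{\beta v(s)}{c}\,\delta_s''\mp\alpha\beta v(s)\,\delta_s'
+\Big(\frac{\beta_0v(s)}{c}\mp\alpha\beta v'(s^\mp)\Big)\delta_s .
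\]
They agree exactly when \eqref{eq:jump} holds, because
$\beta_0+(a^2+1)\beta=2(1-a^3A)$.
\end{proof}

Conditions \eqref{eq:jump} are the ones derived in
\cite[\S4.2]{GC2}. In the theorem that summarizes that derivation in
the arXiv version, and in the system copied from it in \S5, the
factors $\alpha$ and $1/c$ are interchanged between $[v']$ and
$[v'']$. We use the derived form.

\section{Criteria for stability}

Fix $\lambda\neq-1$ and a parity, even or odd. Let $y_1,y_2$ be any
basis of the solutions of ODE II with that parity. The functions of
that parity which satisfy the three ODEs are given by
\begin{equation}\label{eq:ansatz}
v=c_3y_1+c_4y_2\quad(|x|<\ell),\qquad v=c_5e^{-ax}+c_6e^{-x}\quad(x>\ell).
\end{equation}
Continuity at $\ell$ and the conditions \eqref{eq:jump} at $s=\ell$
are four homogeneous linear equations for $c_3,\dots,c_6$. Denote
their determinant by $D_{\rm e}(\lambda)$ or $D_{\rm o}(\lambda)$,
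according to the parity.

A change of basis multiplies the determinant by a nonzero factor, so
the type of the characteristic values of ODE II is irrelevant. One
choice that works for all $\lambda\ne-1$ is to give $(y(0),y''(0))$ in
the even case, or $(y'(0),y'''(0))$ in the odd case, the values
$(1,0)$ and $(0,1)$.

\begin{theorem}[Guo--Chow criterion]\label{thm:crit}
For a single pulse and $\lambda\ne-1$, the solutions of \eqref{eq:eig}
are spanned by even and odd ones. A nonzero even (odd) solution exists
if and only if $D_{\rm e}(\lambda)=0$ ($D_{\rm o}(\lambda)=0$). The
pulse is unstable if and only if $D_{\rm e}$ or $D_{\rm o}$ has a zero
in $(0,\lambda_b)$.
\end{theorem}

\begin{proof}
Since $w$ and $\mu$ are even, $L$ commutes with $x\mapsto-x$. This
gives the first assertion. If $v$ is even or odd, both sides of
\eqref{eq:dist} have the parity of $v$, so matching at $\ell$ implies
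matching at $-\ell$. The function \eqref{eq:ansatz} vanishes only if
its four coefficients do, so Theorem~\ref{thm:ode} gives the second
assertion. The third follows from parts 2 and 4 of
Theorem~\ref{thm:spec}.
\end{proof}

\subsection{Stability and the slope of the existence function}

We now decide whether a positive eigenvalue exists without searching
for it. Consider the quadratic form
\[
Q(v)=\langle v-Lv,v\rangle_H .
\]
By Theorem~\ref{thm:spec} and the spectral theorem, the number of
positive eigenvalues, with multiplicity, is the largest dimension of a
subspace on which $Q$ is negative definite. In particular, stability
is equivalent to $Q\ge0$.

Let $K\varphi=\int_Jw(\cdot-y)\varphi(y)\,dy$ on $L^2(J,dy)$, and let
$\kappa(\ell)$ be the supremum of $\langle K\varphi,\varphi\rangle$
over unit vectors. Enlarging $J$ cannot decrease $\kappa$. Rescaled to
$[0,1]$, the operator $K$ has kernel $2\ell\,w(2\ell(s-s'))$, which
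depends analytically on $\ell$ in the supremum norm. So $\kappa$ is
continuous and $\kappa(0^+)=0$. Therefore $\alpha\kappa(\ell)<1$ holds
exactly on an interval $(0,\ell_*)$, where $0<\ell_*\le\infty$.

For $\ell<\ell_*$, define continuous functions $U$, $r$ on $J$ and
numbers $m$, $\rho$ by
\begin{equation}\label{eq:Ur}
U=K(1+\alpha U),\qquad r=w(\cdot-\ell)+\alpha Kr,\qquad
m=1+\alpha U(\ell),\qquad \rho=r(-\ell).
\end{equation}
By uniqueness, $U$ is even. The next lemma differentiates with respect
to the length of the interval, a method due to Krein \cite{Krein} and
Bellman \cite{Bellman}.

\begin{lemma}\label{lem:phi}
For $0<\ell<\ell_*$ we have $m>0$, and \eqref{eq:pulse} is solvable if
and only if $u_T=\Phi(\ell):=U(\ell)/m$. The function $\Phi$ is
analytic, $\Phi(0^+)=0$, and $\Phi'(\ell)=2\rho/m$.
\end{lemma}

\begin{proof}
Translate $J$ to $[0,T]$, where $T=2\ell$, and extend $U$ to $\R$ by
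\begin{equation}\label{eq:UT}
U_T(x)=\int_0^Tw(x-y)(1+\alpha U_T(y))\,dy .
\end{equation}
By the rescaling above, $s\mapsto U_T(Ts)$ depends analytically on $T$
as an element of $C[0,1]$. Likewise $\rho$ is analytic. As $T\to0$ we
have $U_T\to0$ and $\rho\to w(0)$. Since $w$ is Lipschitz and $C^1$
away from $0$, substituting $y=Ts$ in \eqref{eq:UT} shows that
$U_T(x)$ is $C^1$ in $(x,T)$. Differentiating \eqref{eq:UT} gives
\[
\partial_TU_T=m\,w(\cdot-T)+\alpha K\,\partial_TU_T ,
\]
so $\partial_TU_T=mr$. At the fixed endpoint $x=0$ this says that the
common boundary value $U_T(0)=U_T(T)$ has derivative $m\rho$. Thus
$dm/dT=\alpha\rho m$ with $m(0^+)=1$, which gives $m>0$. The quotient
rule gives $d\Phi/dT=\rho/m$.

Finally, the integral equation in \eqref{eq:pulse} has the unique
solution $(1-\alpha u_T)U$. Its boundary value equals $u_T$ exactly
when $U(\ell)=mu_T$.
\end{proof}

So $\Phi$ gives the threshold as a function of the half-width. It is
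the existence function of \cite{Amari,GC1}. Reading stability from the
slope of a solution branch is a classical idea in variational problems
\cite{Maddocks}, and here it takes the following form.

\begin{theorem}\label{thm:slope}
For any $\alpha\ge0$, a single pulse is stable if and only if
$\ell<\ell_*$ and $\Phi'(\ell)\le0$. If $\ell<\ell_*$ and
$\Phi'(\ell)>0$, there is exactly one positive eigenvalue. If
$\ell<\ell_*$ and $\Phi'(\ell)<0$, zero is a simple eigenvalue and all
the others are negative.
\end{theorem}

\begin{proof}
An element of $H$ has values at the atoms $\pm\ell$ that are
independent of its values inside $J$. On the subspace
$H_0=\{v:v(\pm\ell)=0\}$, which is trivial if $\alpha=0$,
\begin{equation}\label{eq:Q0}
Q(v)=\alpha\,\langle v-\alpha Kv,v\rangle_{L^2(J,dy)} .
\end{equation}

Suppose $\ell<\ell_*$, so that $Q$ is positive definite on $H_0$. Put
$\tilde r(x)=r(-x)$. The equation $u_0'=Lu_0'$ reads
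$u_0'=w(\cdot+\ell)-w(\cdot-\ell)+\alpha Ku_0'$. Hence
$u_0'=\tilde r-r$ on $J$, and $c=r(\ell)-\rho$. Let $z\in H$ equal
$r+\tilde r$ inside $J$ and $c$ at both endpoints. By \eqref{eq:Ur},
$Lz=r+\tilde r$ on all of $J$. So $z-Lz$ is zero inside $J$ and
$-2\rho$ at the endpoints. It is therefore orthogonal to $H_0$, and
$Q(z)=-4\rho$.

The endpoint values of $u_0'$ and $z$ are $(c,-c)$ and $(c,c)$, so
every element of $H$ is uniquely $v_0+su_0'+tz$ with $v_0\in H_0$. The
cross terms vanish, and
\[
Q(v_0+su_0'+tz)=Q(v_0)-4\rho\,|t|^2 .
\]
Since $\rho$ has the sign of $\Phi'(\ell)$, all the assertions for
$\ell<\ell_*$ follow.

Now suppose that $\ell\ge\ell_*$ and $Q\ge0$. Then $\alpha>0$, and
\eqref{eq:Q0} forces $\alpha\kappa(\ell)=1$. By compactness, the
complex space $N=\ker(I-\alpha K)$ is nonzero and finite-dimensional,
and its elements are $C^1$ on $J$. Given $\varphi\in N$, let
$v\in H_0$ equal $\varphi$ inside $J$. Then $Q(v)=0$, and $Q\ge0$
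implies $v=Lv$ in $H$. But $Lv=\alpha K\varphi=\varphi$ on $J$, so
$\varphi(\pm\ell)=0$. Integration by parts now gives
$\varphi'=\alpha K\varphi'$. Thus $d/dx$ maps $N$ into itself and has
an eigenvector $e^{\nu x}\in N$. This function does not vanish at
$\ell$, a contradiction.
\end{proof}

\subsection{The small, large, dimple and third pulses}

If the roots of $\Phi=u_T$ in $(0,\ell_*)$ are simple, the sign of
$\Phi'$ alternates along them, and so does stability. Under
\eqref{eq:alphastar} simplicity need not be assumed. To show this we
express $\Phi$ by $2\times2$ determinants. See \cite{GM} for related
determinant formulas for kernels with rational Fourier transform.

\begin{lemma}\label{lem:damped}
Let $0\le\alpha<\alpha_*$. Then $\ell_*=\infty$. If
$\Phi'(\ell_0)=0$, then $\Phi(\ell)\ne\Phi(\ell_0)$ for all
$\ell>\ell_0$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives
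\[
\frac{aA}{a^2+\omega^2}\le\frac{(\sqrt{aA}-1)^2}{a^2-1}+\frac1{1+\omega^2},
\qquad\text{so}\qquad
\hat w(\omega)=\frac{2aA}{a^2+\omega^2}-\frac{2}{1+\omega^2}\le\frac1{\alpha_*}.
\]
By Plancherel's theorem $\kappa\le1/\alpha_*$, and so $\ell_*=\infty$.
If $\alpha=0$, then $\Phi'=2w(2\ell)$ has only one zero, and Rolle's
theorem finishes the proof. Assume $\alpha>0$, and take $B$ and $C$ at
$\lambda=0$. For real $\omega$,
\[
\omega^4+B\omega^2+C=(\omega^2+a^2)(\omega^2+1)(1-\alpha\hat w(\omega))>0 .
\]
Hence $C>0$. With $\sigma=\sqrt C$, taking $\omega^2=\sigma$ gives
$B+2\sigma>0$.

\emph{A formula for $m$.} Put $\Lambda=\operatorname{diag}(a,1)$,
$b=(2a,2)^{\mathsf T}$, $d=(A,-1)$ and $M=\Lambda^2-\alpha bd$. Then
$\tr M=B$ and $\det M=C$. The even vector function
\[
Y(x)=\int_J\big(e^{-a|x-y|},\,e^{-|x-y|}\big)^{\mathsf T}(1+\alpha U(y))\,dy
\]
satisfies $U=AY_1-Y_2$ and
\[
Y''=\Lambda^2Y-(1+\alpha U)b=MY-b\quad\text{on }J,\qquad
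Y'(\ell)=-\Lambda Y(\ell).
\]
Let $S$ be the matrix solution of $S''=MS$, $S(0)=0$, $S'(0)=I$. It
commutes with $M$. Since $Y'$ is odd and solves the same equation,
$Y'=S\eta$ for some vector $\eta$. At $x=\ell$, the two expressions
for $Y''$ become
\[
X\eta=-mb,\quad \tilde X\eta=-b,\qquad\text{where}\quad
X=S'+\Lambda S,\quad \tilde X=S'+M\Lambda^{-1}S .
\]
In particular $\eta\ne0$, and we choose $\xi$ with
$\det(\eta,\xi)=1$. The range of $X-\tilde X$ lies in the span of $b$,
so
\[
\det X=-m\det(b,X\xi)=-m\det(b,\tilde X\xi)=m\det\tilde X .
\]
Also $M^{-1}\tilde XM=\Lambda^{-1}X'$. Setting $p(\ell)=\det X(\ell)$
and $q(\ell)=\det X'(\ell)$, we obtain $ap=mq$.

\emph{A damped oscillator.} For $2\times2$ matrices,
$(\det X)''=2\det X'+\tr(\adj(X)X'')$. Apply this to $X$ and to $X'$,
using $X''=XM$:
\[
p''=Bp+2q,\qquad q''=2Cp+Bq .
\]
From $X(0)=I$, $X'(0)=\Lambda$ and $X''(0)=M$, the initial values are
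\[
p(0)=1,\quad p'(0)=a+1,\quad q(0)=a,\quad q'(0)=a\big(a+1-2\alpha(A-1)\big).
\]
All four are positive, because $\alpha<\alpha_*$ and
$(a-1)(A-1)\le(\sqrt{aA}-1)^2$. The functions $E=\sigma p+q$ and
$F=\sigma p-q$ satisfy
\[
E''=(B+2\sigma)E,\qquad F''=(B-2\sigma)F .
\]
Thus $E,E'>0$ for $\ell\ge0$, and $\psi=F/E$ obeys
\[
\psi''+2(E'/E)\psi'+4\sigma\psi=0 .
\]
Since $\psi=(\sigma m-a)/(\sigma m+a)$ and $m=1/(1-\alpha\Phi)$, the
quantity $\psi$ is a function of $\Phi$ with positive derivative. It
is analytic in $\ell$, and nonconstant because $\Phi'(0^+)=2w(0)>0$.
The energy $\psi'^2+4\sigma\psi^2$ has derivative $-4(E'/E)\psi'^2$,
so it is strictly decreasing. If $\psi'(\ell_0)=0$, it follows that
$|\psi(\ell)|<|\psi(\ell_0)|$ for all $\ell>\ell_0$.
\end{proof}

\begin{corollary}\label{cor:alt}
Let $0\le\alpha<\alpha_*$, and let $\ell_1<\ell_2<\cdots$ be the roots
of $\Phi(\ell)=u_T$. A single pulse of half-width $\ell_j$ is stable
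if $j$ is even. It is unstable if $j$ is odd, unless
$\Phi'(\ell_j)=0$, which can happen only at the last root. In
particular, if there are at least two roots, a pulse at $\ell_1$ is
unstable and a pulse at $\ell_2$, with or without a dimple, is stable.
\end{corollary}

\begin{proof}
The roots can be listed in order because $\Phi$ is analytic and
$\Phi(0^+)=0<u_T$. By Lemma~\ref{lem:damped}, every root that is
followed by another is simple. Hence $\Phi-u_T$ has sign $(-1)^j$ just
to the left of $\ell_j$, and $(-1)^j\Phi'(\ell_j)\le0$. Now apply
Theorem~\ref{thm:slope}.
\end{proof}

Every single-pulse example in \cite{GC2} has $\alpha<\alpha_*$,
including the family $a=2.4$, $A=2.8$, $0.22<\alpha<0.59$. For
$0<\alpha<\alpha_*$, the proof of Lemma~\ref{lem:damped} gives the
elementary formula
\[
\Phi=\frac1\alpha\Big(1-\frac\sigma a\,\frac{E-F}{E+F}\Big).
\]
Table~\ref{tab:check} evaluates it at the half-widths reported in
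\cite{GC2}. The thresholds and the stability found there are both
reproduced. This numerical check is not used in any proof.

\begin{table}[ht]
\centering
\caption{The pulses of \cite[\S5]{GC2}, all with $A=2.8$. The
half-width in the fourth row is the one given in the figure caption
there.}
\label{tab:check}
\smallskip
\begin{small}
\begin{tabular}{|l|c|c|c|c|c|c|l|}\hline
pulse & $a$ & $\alpha$ & $\alpha_*$ & $\ell$ & $\Phi(\ell)$ &
sign of $\Phi'$ & found in \cite{GC2}\\ \hline
small        & 2.4 & 0.22   & 0.939 & 0.202447 & 0.400 & $+$ & unstable\\
large        & 2.4 & 0.22   & 0.939 & 0.683035 & 0.400 & $-$ & stable\\
dimple       & 2.4 & 0.22   & 0.939 & 2.048246 & 0.180 & $-$ & stable\\
third        & 2.2 & 0.8    & 0.874 & 2.0629   & 0.200 & $+$ & unstable\\
third, dimple& 2.6 & 0.6178 & 0.999 & 1.98232  & 0.063 & $+$ & unstable\\ \hline
\end{tabular}
\end{small}
\end{table}

\section{Instability of double pulses}

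Let $u_0$ be a stationary solution that exceeds $u_T$ exactly on a
union $\Omega$ of $n\ge2$ bounded open intervals with disjoint
closures. Assume that $u_0'\ne0$ at their endpoints. No symmetry is
required. The eigenvalue equation is $(1+\lambda)v=Lv=w*(v\mu)$ with
\[
\mu=\alpha\,\mathbf 1_\Omega\,dy+\sum_{s\in\partial\Omega}\frac{\delta_s}{|u_0'(s)|}.
\]
For a symmetric double pulse this is the equation of \cite[\S6]{GC2}.
Instability was found there in examples with $\alpha=0$, in agreement
with Laing and Troy \cite{LT}. The argument of the Appendix applies
unchanged to this measure, so $Lu_0'=u_0'$ and stability is again
equivalent to $Q\ge0$.

\begin{theorem}\label{thm:double}
For every $\alpha\ge0$ and $n\ge2$, such a solution is unstable.
\end{theorem}

\begin{proof}
We test $Q$ on a translation of the leftmost pulse alone. Write
$f[u_0]=g_1+g_2$, where $g_1$ is the part on the leftmost interval.
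Split $u_0'=v_1+v_2$ in $L^2(\mu)$ in the same way, so that the
distributional derivative of $g_i$ is $v_i\mu$. For a function $h$ on
$(0,\infty)$ put
\[
I[h]=\iint h(x-y)\,g_2(x)g_1(y)\,dx\,dy .
\]
Since $u_0=u_T$ at both ends of each interval, $\int g_2u_0'\,dx=0$.
Substitute $u_0'=w'*g_1+w'*g_2$. The second term contributes nothing
because $w'$ is odd, and so $I[w']=0$.

We have $v_1-Lv_1=Lv_2-v_2$ and $\langle v_2,v_1\rangle=0$.
Integrating by parts in each variable gives
\[
Q(v_1)=\langle Lv_2,v_1\rangle=-I[w'']=-I[w''+aw'] .
\]
This is negative, because $g_1,g_2\ge0$ and
$w''(x)+aw'(x)=(a-1)e^{-x}>0$ for $x>0$.
\end{proof}

\section{Discussion}

Treating the motion of the pulse edges and the response of its
interior as parts of one measure gives the Guo--Chow criterion for all
$\alpha\ge0$ without case distinctions. It also shows that, for
$\ell<\ell_*$, a single even direction decides stability, as in
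section~\ref{sec:amari}.

The results have three limits. As in \cite{GC2}, they concern the
spectrum of the linearization, and we make no claim about nonlinear
stability. Next, a root of $\Phi=u_T$ gives a pulse only if its
profile is above threshold exactly on $(-\ell,\ell)$. We have not
addressed this existence question, and Corollary~\ref{cor:alt} counts
all roots, whether or not they give pulses. Finally, for
$\alpha\ge\alpha_*$ Theorem~\ref{thm:slope} still decides the
stability of each single pulse, but we do not claim that the wider of
two coexisting pulses is always stable.

\section{Appendix: Spectral properties of $L$}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
By \eqref{eq:mu} and the uniform continuity of $w$, the image under
$L$ of the unit ball of $C(J)$ is bounded and equicontinuous. So $L$
is compact on $C(J)$ by the Arzel\`a--Ascoli theorem. On $H$, the
kernel $w(x-y)$ is real, symmetric and bounded by $k$. So $L$ is a
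self-adjoint Hilbert--Schmidt operator, and the squares of its
eigenvalues sum to at most $(k\mu(J))^2=(1+\lambda_b)^2$.

For $v\in H$, formula \eqref{eq:mu} defines $Lv$ as a continuous,
exponentially decaying function on $\R$. When $\lambda\ne-1$, the
relation $v=Lv/(1+\lambda)$ therefore identifies the solutions of
\eqref{eq:eig} in $H$, in $C(J)$ and on $\R$. The nonzero spectrum of
a compact operator consists of eigenvalues of finite multiplicity that
can accumulate only at zero \cite{Kato}. This proves part 1, and
self-adjointness gives part 2.

The function $g=f[u_0]$ jumps by $1$ at $-\ell$ and by $-1$ at $\ell$,
and has derivative $\alpha u_0'$ in between. Since
$u_0'(\mp\ell)=\pm c$, its distributional derivative is $u_0'\mu$.
Differentiating $u_0=w*g$ gives $u_0'=Lu_0'$, which is part 3.

Thus $1$ is an eigenvalue of $L$, and the bound on the sum of squares
gives $\lambda_b\ge0$. For any eigenvalue $\lambda\neq0$ it gives
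$1+(1+\lambda)^2\le(1+\lambda_b)^2$. This proves part 4.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Amari} S.~Amari. Dynamics of pattern formation in
lateral-inhibition type neural fields. {\em Biol. Cybernetics},
27:77--87, 1977.

\bibitem{Bellman} R.~Bellman. Functional equations in the theory of
dynamic programming VII. A partial differential equation for the
Fredholm resolvent. {\em Proc. Amer. Math. Soc.}, 8:435--440, 1957.

\bibitem{GM} F.~Gesztesy and K.~A. Makarov. (Modified) Fredholm
determinants for operators with matrix-valued semi-separable integral
kernels revisited. arXiv:math/0312267, 2003.

\bibitem{GC1} Y.~Guo and C.~C. Chow. Existence and stability of
standing pulses in neural networks: I. Existence.
arXiv:q-bio/0407013, 2004.

\bibitem{GC2} Y.~Guo and C.~C. Chow. Existence and stability of
standing pulses in neural networks: II. Stability.
arXiv:q-bio/0407014, 2004.

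\bibitem{Hopfield} J.~J. Hopfield. Neurons with graded response have
collective computational properties like those of two-state neurons.
{\em Proc. Natl. Acad. Sci. USA}, 81:3088--3092, 1984.

\bibitem{Kato} T.~Kato. {\em Perturbation Theory for Linear
Operators}. Springer, 1995.

\bibitem{KKO} K.~Kolodina, V.~Kostrykin, and A.~Oleynik. Existence and
stability of periodic solutions in a neural field equation.
arXiv:1712.09688, 2017.

\bibitem{KO} V.~Kostrykin and A.~Oleynik. On the existence of unstable
bumps in neural networks. arXiv:1112.2941, 2011.

\bibitem{Krein} M.~G. Krein. Continuous analogues of propositions on
polynomials orthogonal on the unit circle. {\em Dokl. Akad. Nauk
SSSR}, 105:637--640, 1955.

\bibitem{LT} C.~R. Laing and W.~C. Troy. Two-bump solutions of
Amari-type models of neuronal pattern formation. {\em Physica D},
178:190--218, 2003.

\bibitem{LTGE} C.~R. Laing, W.~C. Troy, B.~Gutkin, and G.~B.
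Ermentrout. Multiple bumps in a neuronal model of working memory.
{\em SIAM J. Appl. Math.}, 63:62--97, 2002.

\bibitem{Maddocks} J.~H. Maddocks. Stability and folds. {\em Arch.
Rational Mech. Anal.}, 99:301--328, 1987.

\bibitem{PE} D.~J. Pinto and G.~B. Ermentrout. Spatially structured
activity in synaptically coupled neuronal networks: II. Lateral
inhibition and standing pulses. {\em SIAM J. Appl. Math.},
62:226--243, 2001.

\end{thebibliography}

\end{document}
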